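\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,hyperref}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{{\mathcal F}}
\def\calL{{\mathcal L}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\dr{{\mathsf b}}
\def\vo{{\mathsf s}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\As}[1]{\textup{\textbf{(As#1)}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title[Strong solvability of policies with a cusp]{An integral test for the strong solvability of policies with a cusp along a hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
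From smooth data, policy improvement can produce a continuous policy with a cusp along a hypersurface. We ask when the resulting closed-loop equation has a strong solution. Take a non-degenerate diffusion in dimension $d\geq2$ whose volatility is affine in a scalar control, and a cusp with a regular increasing profile $\omega$. Suppose that the hypersurface is smooth and non-degenerately curved at some point, and that the control acts transversally to it with rank at least $\min\{d,3\}$. We prove that a strong solution exists if and only if
\[
\int_{0+}\frac{G_d(r)\,dr}{r\,|\log\omega^{-1}(r)|}=\infty,
\]
where $G_2(r)=|\log r|$ and $G_d=1$ for $d\geq3$. In this setting power cusps of every exponent are strongly solvable, while continuity alone is not enough. For a class of control problems with $C^\infty$ data and strictly convex costs, we deduce a necessary and sufficient condition on the cost for the existence of an optimal strong control.
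\end{abstract}

\maketitle

\section{Introduction}
The \textbf{Policy Improvement Algorithm (PIA)} of Howard~\cite{Howard} replaces a Markov policy by the pointwise maximiser of the Hamiltonian of its payoff. In continuous time, each new policy must then be fed back into a stochastic differential equation. Jacka and Mijatovi\'c~\cite{JM} proved a general convergence theorem for continuous policies and argued, using Tanaka's equation, that the algorithm belongs in the weak formulation of stochastic control. However, the optimal policies in their examples are discontinuous, and so lie outside their theorem. In the diffusion models to which the theorem is applied~\cite{JM,JMS}, the policies are locally Lipschitz and strong solutions exist. This leaves open whether the weak formulation is needed for the continuous policies that the PIA generates from smooth data.

Such policies need not be Lipschitz. If the cost of the control $a$ is $k(a)$, maximisation typically gives $\pi=\omega\circ h$, where $\omega=(k')^{-1}$ and $h$ is built from the derivatives of a payoff. When $k'(0)=k''(0)=0$, the policy has a cusp along the hypersurface $\Gamma=\{h=0\}$. A quartic cost already gives a cube root.

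This paper has two aims. The first is to decide when a cusp in the volatility is compatible with a strong solution. Put
\begin{equation}\label{eq:I}
K(r):=|\log\omega^{-1}(r)|,\qquad I_d:=\int_{0+}\frac{G_d(r)}{rK(r)}\,dr,\qquad
G_d(r):=\begin{cases}|\log r|,&d=2,\\ 1,&d\geq3.\end{cases}
\end{equation}
We consider non-degenerate diffusions, profiles $\omega$ as in Definition~\ref{def:profile}, and controls acting transversally to $\Gamma$. We prove that $I_3=\infty$ implies pathwise uniqueness in every dimension (see Theorem~\ref{thm:1} below). This covers $\omega(y)=\sgn(y)|y|^\alpha$ for every $\alpha>0$. Suppose next that the volatility is affine in a scalar control, which acts with rank at least $\min\{d,3\}$. Then in the plane the weaker condition $I_2=\infty$ suffices (see Theorem~\ref{thm:2}). If in addition $\Gamma$ satisfies a curvature condition at one point, then for every $d\geq2$ \emph{a strong solution exists if and only if $I_d=\infty$} (see Theorem~\ref{thm:3}).

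The second aim is to answer the question about the PIA. We do so for the problem of controlling the speed of a Brownian motion (see Proposition~\ref{prop:speed}). There the data are $C^\infty$, the iterates are continuous, their payoffs are $C^2$ and the algorithm converges. Yet for the cost $k(a)=\exp(-\log^2|a|)$, an optimal strong control exists in dimension two and does not exist in dimension three.

In one dimension there is no such threshold. By the theorems of Nakao~\cite{Nakao} and Le Gall~\cite{LeGall}, a positive continuous volatility of bounded variation gives pathwise uniqueness. Barlow's continuous counterexamples~\cite{Barlow} are much rougher, and Wang and Zhang~\cite{WZ} obtain a control problem with no optimal strong control by building a rough coefficient into the data. Cox and Robinson~\cite{CR} study a degenerate planar equation without strong solutions that arises in control. Prokaj~\cite{Prokaj} and Fernholz, Ichiba, Karatzas and Prokaj~\cite{FIKP} treat jumps at a point or across a straight line.

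The general multidimensional uniqueness theorems known to us require either an almost Lipschitz volatility, as in Watanabe and Yamada~\cite{WY}, or at least a locally square integrable gradient, as in Champagnat and Jabin~\cite{CJ}, Krylov~\cite{Krylov} and Boutiah and Kinzebulatov~\cite{BK}. They do not reach power cusps with $\alpha\leq1/2$. The distinction between $d=2$ and $d\geq3$ already occurs in the conditions of~\cite{WY}, which concern the modulus of continuity itself and whose sharpness is shown by degenerate equations. Our proofs borrow Le Gall's use of local times along a segment joining two solutions~\cite{LeGall}, and Tsirelson's idea of testing adaptedness by slightly decorrelating the noise~\cite{Tsirelson}. The main new ingredients are matching bounds on the local time that two solutions must accumulate on $\Gamma$ in order to move apart (Lemmas~\ref{lem:slow} and~\ref{lem:fast}).

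Section~\ref{sec:setting} fixes the setting and gives the basic examples. Section~\ref{sec:results} states the main results, which Section~\ref{sec:PIA} applies to the PIA. The theorems are proved in Section~\ref{sec:proofs}.

\section{The problem: setting and examples}\label{sec:setting}
\subsection{Setting}
Let $D\subset\R^d$ be a bounded domain and $A$ a compact subset of a Euclidean space. Let $\sigma:\R^d\times A\to\R^{d\times m}$ and $\mu:\R^d\times A\to\R^d$ be Lipschitz, with $\sigma$ of rank $d$ on $\overline D\times A$. Given a bounded continuous reward $f$, the \emph{optimal control problem} is to find
\[
V(x):=\sup_\Pi\E\int_0^\tau f(X_t,\Pi_t)\,dt,\qquad dX_t=\sigma(X_t,\Pi_t)\,dW_t+\mu(X_t,\Pi_t)\,dt,\quad X_0=x.
\]
Here $X$ is stopped at its exit time $\tau$ from $D$, and the control $\Pi$ is an $A$-valued progressive process on any stochastic basis carrying an $m$-dimensional Brownian motion $W$. A control is \emph{strong} if it is progressive for the augmented filtration of $W$.

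For a continuous policy $\pi:D\to A$, the closed-loop equation
\begin{equation}\label{eq:SDE}
dX_t=\sigma(X_t,\pi(X_t))\,dW_t+\mu(X_t,\pi(X_t))\,dt,\qquad t\leq\tau,
\end{equation}
has a weak solution, unique in law, from each $x\in D$~\cite{SV}. We write $V^\pi(x)$ for its payoff. A solution is \emph{strong} if it is adapted to the augmented filtration of $W$. By the Yamada--Watanabe theorem~\cite{YW}, pathwise uniqueness implies that a strong solution exists.

Fix a smooth function $h:\R^d\to\R$ such that $\nabla h\neq0$ on $\Gamma:=\{x\in D:h(x)=0\}$. The shape of a cusp along $\Gamma$ is described as follows.

\begin{defin}\label{def:profile}
A \emph{profile} is a continuous function $\omega:\R\to\R$ with $\omega(0)=0$, which is locally Lipschitz on $\R\setminus\{0\}$, is strictly increasing near $0$, and satisfies
\[
|\omega(-y)|+|y|\,\omega'(y)\leq C|\omega(y)|\qquad\text{for almost every $y$ near $0$.}
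\]
\end{defin}

The inequality holds, for instance, if $\omega$ is odd and is concave to the right of $0$. The function $K$ in~\eqref{eq:I} is defined for small $r>0$ and increases to infinity as $r\downarrow0$. Hence, for any $M>1$,
\begin{equation}\label{eq:series}
I_d<\infty\iff\sum_{j\text{ large}}G_d(M^{-j})/K(M^{-j})<\infty.
\end{equation}

\subsection{Examples}
Let $D$ be the ball of radius $2$ about the origin, let $\omega$ be a profile with $|\omega|\leq1/2$, and consider
\begin{equation}\label{eq:model}
dX_t=\bigl(1+\omega(h(X_t))\bigr)\,dW_t .
\end{equation}

\subsubsection{A hyperplane.}\label{ex:flat}
If $h(x)=x_1$, then the first coordinate solves a scalar equation covered by Nakao's theorem, and the others are stochastic integrals. There is a strong solution for every profile.

\subsubsection{A sphere.}
If $h(x)=|x|^2-1$ and $d\geq2$, then all the assumptions of Section~\ref{sec:results} hold. For $\omega(y)=\sgn(y)|y|^\alpha$ near $0$, we have $K(r)=|\log r|/\alpha$, and there is a strong solution for every $\alpha>0$. For
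\[
\omega(y)=\sgn(y)\exp\bigl(-\bigl|\log|y|\bigr|^\beta\bigr)\quad\text{near $0$},\qquad 0<\beta<1,
\]
we have $K(r)=|\log r|^{1/\beta}$. In the plane, \eqref{eq:model} then has a strong solution exactly when $\beta\geq1/2$. In higher dimensions it has none.

\section{Strong solvability of the closed-loop equation}\label{sec:results}
Throughout this section $\pi$ is a continuous policy and $\omega$ is a profile.

\subsection{Pathwise uniqueness}
We begin with a bound on the cusp and a transversality condition.
\begin{description}
\item[\As1] $\pi$ is locally Lipschitz on $D\setminus\Gamma$, and each point of $\Gamma$ has a neighbourhood in which
\[
|\pi(x)-\pi(y)|\leq C\bigl(|x-y|+|\omega(h(x))-\omega(h(y))|\bigr).
\]
\item[\As2] Each point of $\Gamma$ has a neighbourhood in which, for all $a,a'\in A$,
\[
|\sigma(x,a)-\sigma(x,a')|\leq C\bigl|(\sigma(x,a)-\sigma(x,a'))^T\nabla h(x)\bigr|.
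\]
\end{description}

\begin{remark}
Assumption \As2 says that the controller cannot alter the volatility without altering the noise normal to $\Gamma$ by a comparable amount. It always holds if the control multiplies the volatility by a scalar.
\end{remark}

The first result puts no condition on the curvature of $\Gamma$. It is proved in Section~\ref{sec:proof1}.

\begin{thm}\label{thm:1}
Under Assumptions \As1 and \As2, if
\[
\int_{0+}\frac{dr}{rK(r)}=\infty,
\]
then~\eqref{eq:SDE} has a pathwise unique strong solution from every $x\in D$. The integral diverges whenever $\omega$ is H\"older continuous of some positive order at $0$.
\end{thm}

\subsection{The planar case}
For an exact criterion, the cusp must actually be present in the volatility.
\begin{description}
\item[\As3] $A$ is an interval, $\pi=\omega\circ h$ and $\sigma(x,a)=\sigma_0(x)+a\sigma_1(x)$, where $\sigma_0,\sigma_1$ are smooth and $\sigma_1$ has rank at least $\min\{d,3\}$ on $\Gamma$.
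\end{description}
Given \As3, Assumption \As1 holds, and \As2 means that $\sigma_1^T\nabla h\neq0$ on $\Gamma$. The following improvement of Theorem~\ref{thm:1} is proved in Section~\ref{sec:proof2}.

\begin{thm}\label{thm:2}
Under Assumptions \As1--\As3, if $d=2$ and $I_2=\infty$, then~\eqref{eq:SDE} has a pathwise unique strong solution from every $x\in D$.
\end{thm}

\subsection{The integral test}
Example~\ref{ex:flat} shows that a converse requires curvature.
\begin{description}
\item[\As4] The map $\sigma_0^T\nabla h/|\sigma_0^T\nabla h|$, from $\Gamma$ to the unit sphere of $\R^m$, has an injective derivative at some point of $\Gamma$.
\end{description}
If $\sigma_0$ is constant, this says that the Gauss--Kronecker curvature of $\Gamma$ is not identically zero. That is true of every non-empty compact $\Gamma$, as one sees at a point farthest from the origin. Our main result is proved in Section~\ref{sec:proof3}.

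\begin{thm}\label{thm:3}
Let $d\geq2$. Under Assumptions \As1--\As4, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $I_d=\infty$;
\item equation~\eqref{eq:SDE} has a pathwise unique strong solution from every $x\in D$;
\item equation~\eqref{eq:SDE} has a strong solution from some $x\in D$.
\end{enumerate}
\end{thm}

\begin{remark}
The following heuristic may help in reading the proofs. Two solutions at distance $r$ see normals to $\Gamma$ that differ by about $r$. An excursion from $\Gamma$ of height $y$ therefore separates them by about $ry$ in the normal direction, and such excursions occur at rate $dy/y^2$ per unit of local time. Integrating over $\omega^{-1}(r)<y<1$ gives a mean normal separation of $rK(r)$, which the cusp converts into motion in all directions. So the distance changes by a constant factor in local time of order $1/K(r)$. Each scale is visited about $G_d(r)$ times. Thus $I_d$ measures the local time needed to separate two solutions that start together.
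\end{remark}

\section{Examples of the PIA}\label{sec:PIA}
Let $\calL^a$ be the generator for the constant control $a$. The PIA chooses $\pi_{n+1}(x)$ to maximise $\calL^aV^{\pi_n}(x)+f(x,a)$ over $a\in A$.

\subsection{Controlling the speed of a Brownian motion}
Let $d\geq2$, let $\partial D$ be smooth, and suppose that $\Gamma\neq\emptyset$ and that $h$ does not vanish on $\partial D$. Take $A=[-a_0,a_0]$ with $0<a_0<1$, and
\[
dX_t=\sqrt{1+\Pi_t}\,dW_t,\qquad f(x,a)=-h(x)-k(a).
\]
The cost $k$ is even and $C^\infty$, with $k(0)=0$ and
\begin{equation}\label{eq:k}
0<k'(a)\leq Cak''(a)\qquad\text{for }0<a\leq a_0 .
\end{equation}

\begin{proposition}\label{prop:speed}
In this problem, the PIA started at $\pi_0=0$ produces continuous policies $\pi_n$ with payoffs in $C^2(\overline D)$. They converge uniformly to an optimal policy $\pi^*$. If
\begin{equation}\label{eq:ktest}
\int_{0+}\frac{G_d(r)}{r\,|\log k(r)|}\,dr=\infty,
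\end{equation}
then, from every $x\in D$, the closed-loop equations of all these policies have strong solutions and an optimal strong control exists. If the integral is finite, then, from every $x\in D$, none of $\pi_1,\pi_2,\dots,\pi^*$ gives a strong solution and no strong control is optimal.
\end{proposition}

\begin{proof}
\emph{The iterates.} Let $\gamma$ be the inverse of $k'$, extended to $\R$ by constants. By~\eqref{eq:k} it is a profile; in particular $\gamma(2y)\leq C\gamma(y)$ for small $y>0$. Define
\[
\omega_0:=0,\qquad q_n(y):=\frac{y+k(\omega_n(y))}{1+\omega_n(y)},\qquad\omega_{n+1}:=\gamma\circ q_n .
\]
Then $\omega_{n+1}(y)$ is the unique maximiser of $(1+a)q_n(y)-y-k(a)$. This expression vanishes at $a=\omega_n(y)$, so $q_{n+1}\leq q_n\leq q_0(y)=y$. It follows that $q_n(y)$ has the sign of $y$, with $q_n(0)=0$.

We claim that $q_n$ is locally Lipschitz and $q_n'(y)\to1$ as $y\to0$. This is clear for $n=0$. If it holds for $n$, then $\omega_{n+1}$ is a profile and, near $0$, $k'(\omega_{n+1}(y))=q_n(y)\sim y$. Since $k(a)\leq ak'(a)$, also $q_{n+1}(y)\sim y$. Hence
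\[
q_{n+1}'=\frac{1+\omega_{n+1}'\,(q_n-q_{n+1})}{1+\omega_{n+1}}\longrightarrow1\qquad\text{as }y\to0,
\]
because $y\,\omega_{n+1}'(y)\to0$. This proves the claim.

By Schauder theory, the solution of $\frac12\Delta u=q_n\circ h$ vanishing on $\partial D$ is in $C^2(\overline D)$. By It\^o's formula it is the payoff of $\omega_n\circ h$. Thus $\pi_n=\omega_n\circ h$ for all $n$.

\emph{The optimal policy.} The function $\tilde k(a):=(1+a)k'(a)-k(a)$ has derivative $(1+a)k''(a)$. Consequently $(y+k(a))/(1+a)$ has the unique minimiser $\omega_*(y)$, where $\omega_*$ is the inverse of $\tilde k$ extended by constants. As $\tilde k\sim k'$ and $\tilde k'\sim k''$ at $0$, this is a profile, and $k'(\omega_*(y))\sim y$.

The minimum value $q_*(y)$ is Lipschitz in $y$. The solution of $\frac12\Delta u=q_*\circ h$ vanishing on $\partial D$ satisfies $\calL^au+f(\cdot,a)\leq0$, with equality only at $a=\pi^*:=\omega_*\circ h$. By It\^o's formula $u=V$, and a control is optimal if and only if $\Pi_t=\pi^*(X_t)$ for almost all $t<\tau$, almost surely. So an optimal strong control exists precisely when the equation for $\pi^*$ has a strong solution.

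The decreasing limit $q$ of $(q_n)$ satisfies $\max_a[(1+a)q(y)-y-k(a)]=0$, the maximum being attained at $\gamma(q(y))$. Hence $q=q_*$ and $(\omega_n)_{n\geq1}$ decreases to $\omega_*$. Dini's theorem gives uniform convergence of the policies.

\emph{The test.} Let $\omega$ be $\omega_*$ or $\omega_n$ with $n\geq1$, and use $\sqrt{1+a}-1$ as the control variable. Then \As1--\As4 hold with $\sigma_0=\sigma_1$ the identity and the profile $\sqrt{1+\omega}-1$, since $\Gamma$ is compact. For this profile, $K(r)=|\log k'(2r+r^2)|+o(1)$. The inequalities $k(r)\leq rk'(r)\leq k(2r)$ and $k'(r)\leq Cr$ give
\[
c\,|\log k(2r)|\leq|\log k'(r)|\leq|\log k(r)|\qquad\text{for small $r$.}
\]
So $I_d=\infty$ is equivalent to~\eqref{eq:ktest}, and Theorem~\ref{thm:3} applies.
\end{proof}

\begin{remark}
Condition~\eqref{eq:ktest} holds in all dimensions if some derivative of $k$ is non-zero at $0$. For $k(a)=\exp(-|\log|a||^\theta)$, with $\theta>1$ and $a_0$ small, it holds if and only if $d=2$ and $\theta\leq2$. For $k(a)=\exp(-1/a^2)$ it fails for all $d\geq2$.
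\end{remark}

\subsection{Analytic data}
Suppose that $A$ is an interval, that the data and the payoff $V^{\pi_n}$ are real analytic, and that the maximiser defining $\pi_{n+1}$ is unique. Then $\pi_{n+1}$ is continuous and subanalytic (see~\cite{BM} for subanalytic sets), but its singular set need not be a smooth hypersurface. Theorem~\ref{thm:1} still applies.

\begin{proposition}\label{prop:analytic}
Let $d\geq2$, let $A$ be an interval and let $\sigma=\sigma_0+a\sigma_1$, with $\sigma_1$ of rank $d$ in $D$. Let $\pi$ be continuous and subanalytic on $D$. Then~\eqref{eq:SDE} has a pathwise unique strong solution from every $x\in D\setminus E$, where $E$ is relatively closed and lies in a countable union of submanifolds of codimension two.
\end{proposition}

\begin{proof}
Stratify $D$ so that $\pi$ is analytic on each stratum. Near a point of a stratum of dimension $d-1$, take analytic coordinates $(x',y)$ in which that stratum is $\{y=0\}$. Paw\l ucki's Puiseux theorem~\cite{Paw} says that, near each point of $\{y=0\}$ outside a closed subanalytic subset of smaller dimension, the functions $(x',t)\mapsto\pi(x',\pm t^p)$, $t>0$, extend analytically across $t=0$ for some integer $p\geq1$. Since $\pi$ is continuous, \As1 holds near such a point with the coordinate $y$ as $h$ and with the profile $\sgn(y)|y|^{1/p}$. The rank condition gives \As2. Let $E$ be the set of points near which $\pi$ is neither of this form nor analytic. It has the stated properties, and Theorem~\ref{thm:1}, applied in small balls, gives pathwise uniqueness until $E$ is hit.

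It remains to see that $E$ is not hit from $x\notin E$. By the \L ojasiewicz inequality, $\pi$ is locally H\"older. After localisation, $X$ therefore has a transition density with two-sided Gaussian bounds on bounded time intervals~\cite{MPZ}. Cover $E$ by the interiors of countably many compact smooth $(d-2)$-dimensional discs $\Sigma$ not containing $x$ (points, if $d=2$). Starting from $x$, the expected time spent within distance $\rho$ of $\Sigma$ before any fixed time is $O(\rho^2)$. Starting from a point of $\Sigma$, the expected time spent there before time $1$ is at least $c\int_{\rho^2}^{c}\rho^2t^{-1}dt$. By the strong Markov property, the probability of hitting $\Sigma$ before any fixed time is $O(1/|\log\rho|)$, and hence is zero.
\end{proof}

\section{Proofs}\label{sec:proofs}
Assume \As1 and \As2, and fix $x_0\in\Gamma$. Let $B$ be the open ball with centre $x_0$ and a sufficiently small radius $\vt$. On a stochastic basis, let $(W,W^\circ)$ be a $2m$-dimensional Brownian motion, and put
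\[
W^\eps:=\sqrt{1-\eps^2}\,W+\eps W^\circ,\qquad0\leq\eps\leq\vt .
\]
A \emph{pair} consists of a stopping time $T\leq\vt^2$ and two $\overline B$-valued solutions $X,Y$ of~\eqref{eq:SDE} on $[0,T]$, driven by $W$ and $W^\eps$ respectively, with arbitrary $\F_0$-measurable initial values. Time integrals are over $[0,T]$. The positive constants $c,C$ do not depend on $\vt$, $\eps$ or the pair. Restarting a pair at a stopping time $S$ and conditioning on an event in $\F_S$ gives another pair, so our estimates can be used between any two stopping times.

We choose a smooth invertible matrix function $P$ near $x_0$. For Theorem~\ref{thm:1} it is the identity. Under \As3, write $Q:=P\sigma_1\sigma_1^TP^T$. If $d=2$, take $P=(\sigma_1\sigma_1^T)^{-1/2}$, so that $Q$ is the identity. If $d\geq3$, take a constant $P$ for which $Q(x_0)$ is an orthogonal projection. Its rank is at least three, so
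\begin{equation}\label{eq:Q}
\tr Q-\tfrac52\|Q\|\geq\tfrac14\quad\text{on $\overline B$}\qquad(d\geq3).
\end{equation}
Define
\begin{gather*}
\xi:=h(X),\quad\eta:=h(Y),\quad\zeta:=\xi-\eta,\quad\bar\xi:=\max\{|\xi|,|\eta|\},\quad\delta:=\omega(\xi)-\omega(\eta),\\
Z:=P(X)(X-Y),\qquad R:=(|Z|^2+\eps^2)^{1/2}.
\end{gather*}
Let $L^y$ be the local time of $\xi$ at $y$, normalised as in~\cite[Ch.~VI]{RY}, and let $L:=L^0$.

For an It\^o process $U$ we write $dU=\dr(U)\,dt+\vo(U)\,d(W,W^\circ)$. The coefficients of $\xi$ and $\eta$ are bounded, and $\bar\xi\leq C\vt$. By continuity, $\vo(\xi)$ and $\vo(\eta)$ are both close to one fixed non-zero vector. It\^o's formula, \As1 and \As2 give $|\zeta|\leq CR$ and
\begin{align}
|\dr(\zeta)|+|\vo(\zeta)|+|\dr(Z)|+|\vo(Z)|&\leq C(R+|\delta|),\label{eq:coef}\\
|\vo(Z)|&\leq C(R+|\vo(\zeta)|).\label{eq:trans}
\end{align}
Under \As3 we have $\vo(X-Y)=\delta\,(\sigma_1(X),0)+O(R)$, and therefore
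\begin{equation}\label{eq:affine}
\vo(Z)\vo(Z)^T=\delta^2Q(X)+O(R^2+R|\delta|),\qquad|\delta|\leq C(R+|\vo(\zeta)|).
\end{equation}
Finally,
\begin{equation}\label{eq:delta}
\bar\xi\,|\delta|\leq C\,\omega(\bar\xi)\,|\zeta| .
\end{equation}
Indeed, if $|\zeta|\geq\bar\xi/2$, this follows from $|\delta|\leq C\omega(\bar\xi)$. Otherwise $\xi$ and $\eta$ have the same sign and modulus at least $\bar\xi/2$, and we integrate the bound on $\omega'$ in Definition~\ref{def:profile}.

\begin{lem}\label{lem:basic}
Let $U$ be a bounded real It\^o process with bounded coefficients, and let $g\geq0$ be Borel. Then
\begin{gather}
\E\int g(U)|\vo(U)|^2dt\leq\Bigl(2\|U\|_\infty+\E\int|\dr(U)|\,dt\Bigr)\int_\R g,\label{eq:occ}\\
\E\int g(\xi)\,dt\leq C\vt\int_\R g,\qquad\quad\E\int1_{\{R>0\}}\frac{|\delta|}{R}\,dt\leq C\vt,\label{eq:LG}
\end{gather}
and, for $y\in\R$,
\begin{multline}\label{eq:T}
\tfrac12\E\int U\,dL^y=\E\bigl[(\xi-y)^+U\bigr]_0^T\\
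-\E\int1_{\{\xi>y\}}\bigl(U\dr(\xi)+\vo(\xi)\cdot\vo(U)+(\xi-y)\dr(U)\bigr)dt .
\end{multline}
\end{lem}

\begin{proof}
By Tanaka's formula, the bracket in~\eqref{eq:occ} bounds the expected local time of $U$ at every level. So~\eqref{eq:occ} follows from the occupation times formula.

For $u\in[0,1]$, the process $\xi^u:=u\xi+(1-u)\eta$ has $|\vo(\xi^u)|\geq c$. Hence $\E\int g(\xi^u)\,dt\leq C\vt\int g$. Near $0$ the function $\omega$ is increasing and absolutely continuous, so $\delta/\zeta=\int_0^1\omega'(\xi^u)\,du$ when $\zeta\neq0$. Taking $g=\omega'$ near $0$ and using $|\zeta|\leq CR$ gives~\eqref{eq:LG}.

Identity~\eqref{eq:T} is Tanaka's formula for $(\xi-y)^+$ followed by integration by parts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}
We first show that it takes local time of order $1/K(r)$ for the distance between two solutions to grow to $r$.

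\begin{lem}\label{lem:slow}
There is a constant $C_0$ such that, if $\eps=0$, $0<r\leq\omega(\vt)$ and $R\leq r$ on $[0,T]$, then
\[
\P(R_T=r)\leq C_0\bigl(\E R_0/r+\vt+K(r)\,\E L_T\bigr).
\]
\end{lem}

\begin{proof}
Write $\Xi$ for the bracket on the right. Put $z:=\omega^{-1}(r)\leq\vt$ and
\[
\hat\xi:=(\xi^2+z^2)^{1/2},\qquad H:=(\zeta^2+r^2\hat\xi^2)^{1/2}.
\]
We have $\hat\xi|\delta|\leq CH$. Indeed, if $\bar\xi\leq z$, then $|\delta|\leq Cr$. Otherwise $\hat\xi\leq2\bar\xi$, and~\eqref{eq:delta} applies. By~\eqref{eq:coef}, it follows that $\hat\xi|\vo(\zeta)|\leq CH$.

Now $H$ is the Euclidean norm of the vector $(\zeta,r\xi,rz)$. The Hessian of the norm at this vector is $H^{-1}$ times the projection onto its orthogonal complement. The projection of the first basis vector has length $r\hat\xi/H$. Therefore
\begin{align}
\dr(H)&\leq|\dr(\zeta)|+r|\dr(\xi)|+\frac1H\Bigl(\frac{r^2\hat\xi^2}{H^2}|\vo(\zeta)|^2+r^2|\vo(\xi)|^2\Bigr)\notag\\
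&\leq C(r+|\delta|)+Cr/\hat\xi .\label{eq:bH}
\end{align}

To integrate the last term, let $\vt_1=C\vt$ be a bound for $|\xi|$ and set
\[
F(y):=\int_0^{|y|}\log\frac{\vt_1+z}{u+z}\,du,\qquad|y|\leq\vt_1 .
\]
Then $0\leq F\leq\vt_1$. Away from $0$ we have $|F'(y)|\leq\vt_1/(|y|+z)$ and $F''(y)=-1/(|y|+z)$. At $0$ the derivative jumps by $2\log(1+\vt_1/z)\leq2K(r)$. Apply the It\^o--Tanaka formula to $F(\xi)$. For small $\vt$, the term containing $F'$ is absorbed by the one containing $F''$, and we obtain
\begin{equation}\label{eq:logint}
\E\int\frac{dt}{\hat\xi}\leq C\bigl(\vt+K(r)\,\E L_T\bigr).
\end{equation}

By~\eqref{eq:LG}, $\E\int(r+|\delta|)\,dt\leq Cr\vt$. Also $H_0\leq C(R_0+r\vt)$. So~\eqref{eq:bH} and~\eqref{eq:logint} yield $\E|\zeta_T|\leq\E H_T\leq Cr\,\Xi$. Since $|\zeta|\leq Cr$, It\^o's formula for $\zeta^2$ gives
\[
\E\int|\vo(\zeta)|^2dt\leq Cr\,\E|\zeta_T|+Cr\,\E\int|\dr(\zeta)|\,dt\leq Cr^2\,\Xi .
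\]
It\^o's formula for $|Z|^2$, with~\eqref{eq:coef} and~\eqref{eq:trans}, now shows that $\E R_T^2\leq Cr^2\,\Xi$. The lemma follows from Markov's inequality.
\end{proof}

Fix $M>1$ and $\vt$ such that $C_0(1/M+\vt)\leq1/4$, and put $r_j:=M^{-j}$. Consider a pair with $\eps=0$ and $X_0=Y_0$. Let
\[
S_j:=T\wedge\inf\{t:R_t=r_j\},\qquad p_j:=\P(R_{S_j}=r_j).
\]
Then $p_j$ increases to $p:=\P(\sup_{t\leq T}R_t>0)$. For large $j$, apply Lemma~\ref{lem:slow} on $[S_{j+1},S_j]$, conditionally on $R_{S_{j+1}}=r_{j+1}$. This gives
\[
p_j\leq\tfrac14p_{j+1}+C_0K(r_j)\,\E[L_{S_j}-L_{S_{j+1}}].
\]
If $p>0$, then $\E[L_{S_j}-L_{S_{j+1}}]\geq p/(2C_0K(r_j))$ for all large $j$. As $\E L_T<\infty$, we get $\sum_j1/K(r_j)<\infty$. By~\eqref{eq:series}, this contradicts the hypothesis. Hence $X=Y$ on $[0,T]$.

Off $\Gamma$ the coefficients are locally Lipschitz. Thus $D$ is covered by countably many open balls such that two solutions with the same noise, which agree at a stopping time at a point of the ball, agree for a positive time afterwards. Applying this at the first time of disagreement proves pathwise uniqueness, and strong existence follows. Finally, $\omega(y)\leq Cy^\alpha$ implies $K(r)\leq C|\log r|$, which gives the last assertion.\hfill$\square$

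\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:proof2}
Choose $M$, $\vt$ and $r_j$ as above, and take a pair with $\eps=0$ and $X_0=Y_0$. Since $T$ may be replaced by $T\wedge t$, it is enough to show that $p:=\P(R_T>0)$ is zero.

The function $\log|\cdot|$ is harmonic in the punctured plane and $Q$ is the identity. So~\eqref{eq:coef} and~\eqref{eq:affine} give $|\dr(\log R)|\leq C(1+|\delta|/R)$ while $R>0$. By~\eqref{eq:LG},
\begin{equation}\label{eq:logR}
\E\int1_{\{R>0\}}|\dr(\log R)|\,dt<\infty .
\end{equation}

A \emph{$j$-step} begins whenever $R=r_j$ and no $j$-step is in progress. It ends when $R$ reaches $r_{j-1}$ or $r_{j+1}$, or at time $T$ if that is earlier. Distinct steps, of any levels, have disjoint interiors. Let $u_j$, $v_j$ and $e_j$ be the expected numbers of $j$-steps ending at $r_{j-1}$, at $r_{j+1}$ and elsewhere. These are finite by the upcrossing inequality for $R^2$. Let $\ell_j$ be the expected total increase of $L$ during $j$-steps. Then
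\[
\sum_je_j\leq1,\qquad\sum_j\ell_j\leq\E L_T<\infty .
\]

Sum the increments of $\log R$ over the $j$-steps and take expectations. The martingale part has a bounded integrand and so has mean zero. Thus $|u_j-v_j|\log M$ is at most $e_j\log M$ plus the contribution of the $j$-steps to~\eqref{eq:logR}. Hence
\begin{equation}\label{eq:balance}
\sum_j|u_j-v_j|<\infty .
\end{equation}
On the other hand, $u_j$ and $v_{j-1}$ are the expected numbers of upcrossings and downcrossings of $[r_j,r_{j-1}]$. These alternate and $R_0=0$, so $u_j-v_{j-1}\geq\P(R_T\geq r_{j-1})$. Summing over $j$ and using~\eqref{eq:balance}, we find that $\liminf_j u_j/j\geq p$.

For large $j$, apply Lemma~\ref{lem:slow} to each $j$-step, with $r=r_{j-1}$, and add the results:
\[
u_j\leq\tfrac14(u_j+v_j+e_j)+C_0K(r_{j-1})\ell_j=\tfrac12u_j+o(1)+C_0K(r_{j-1})\ell_j .
\]
If $p>0$, then $\ell_j\geq pj/(4C_0K(r_{j-1}))$ for all large $j$. So $\sum_jj/K(r_j)<\infty$, which by~\eqref{eq:series} contradicts $I_2=\infty$.\hfill$\square$

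\subsection{Proof of Theorem~\ref{thm:3}}\label{sec:proof3}
Theorems~\ref{thm:1} and~\ref{thm:2} show that (i) implies (ii), and (ii) clearly implies (iii). We must show that there is no strong solution when $I_d<\infty$.

Take for $x_0$ the point in \As4, and put $\nu(x,a):=\sigma(x,a)^T\nabla h(x)$. The map $x\mapsto(h(x),\nu(x,a)/|\nu(x,a)|)$ has an injective derivative at $x_0$ when $a=0$. By continuity of the derivative, we can fix $\vt$ so small that
\begin{equation}\label{eq:twist}
|x-y|\leq C\bigl(|h(x)-h(y)|+|\nu(x,a)\wedge\nu(y,a)|\bigr),\qquad x,y\in\overline B,\ a\in\pi(\overline B).
\end{equation}
Here $|u\wedge v|^2=|u|^2|v|^2-(u\cdot v)^2$. From now on $\eps>0$, so that $R>0$.

\begin{lem}\label{lem:green}
If $\eps/4\leq r\leq1/2$, then $\displaystyle\E\int1_{\{R\leq8r\}}\,\delta^2\,dt\leq Cr^2G_d(r)$.
\end{lem}

\begin{proof}
For $z\in\R^d$ let $\rho(z):=(|z|^2+r^2)^{1/2}$. Put $\Phi:=\log\rho$ if $d=2$, and $\Phi:=-(r/\rho)^{1/2}$ if $d\geq3$. In the first case $\Delta\Phi=2r^2\rho^{-4}$. In the second case
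\[
\nabla^2\Phi=\tfrac12r^{1/2}\rho^{-5/2}\bigl(\mathrm{Id}-\tfrac52zz^T/\rho^2\bigr).
\]
Using~\eqref{eq:Q}, we see that in both cases $\tr(Q\nabla^2\Phi)\geq cr^{-2}1_{\{|z|\leq8r\}}$. Moreover $|\nabla^i\Phi|\leq C\rho^{-i}$ for $i=1,2$, and $\rho(Z)\geq cR$. By~\eqref{eq:coef} and~\eqref{eq:affine},
\[
\dr(\Phi(Z))\geq cr^{-2}\delta^21_{\{R\leq8r\}}-C(1+|\delta|/R).
\]
Since $|\Phi(Z)|\leq CG_d(r)$, the lemma follows from~\eqref{eq:LG}.
\end{proof}

The next estimate is the counterpart of Lemma~\ref{lem:slow}. What matters is that it is uniform in $\eps$.

\begin{lem}\label{lem:fast}
There is $r_*>0$, independent of $\eps$ and of the pair, with the following property. If $0<r\leq r_*$ and
\begin{equation}\label{eq:kappa}
4|\log r|\leq\kappa\leq r^{-1/4},\qquad\omega(e^{-3\kappa})\geq r^{1/4},
\end{equation}
then $\displaystyle\E\int1_{\{r\leq R\leq2r\}}\,dL\leq CG_d(r)/\kappa$.
\end{lem}

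\begin{proof}
We may assume $\eps\leq2r$, since otherwise the integral vanishes. Write $G:=G_d(r)\geq1$, and note that $e^{-\kappa}\leq r^4$. Let $\psi$ be smooth and even, equal to $1$ on $[0,1]$, decreasing on $[1,2]$ and zero on $[2,\infty)$. Put
\[
\chi:=\psi\Bigl(\frac R{2r}\Bigr)-\psi\Bigl(\frac{2R}r\Bigr),\qquad w:=\psi\Bigl(\frac R{4r}\Bigr)\frac\zeta r,\qquad N:=(\xi^2+w^2)^{1/2},
\]
and $\ell(y):=\E\int\chi\,dL^y$. We shall bound the finite number $\ell(0)$.

We have $1_{\{r\leq R\leq2r\}}\leq\chi\leq1_{\{r/2\leq R\leq4r\}}$, $|\vo(\chi)|\leq C/r$ and $|\dr(\chi)|\leq C/r^2$. By~\eqref{eq:coef},
\begin{equation}\label{eq:w1}
w=\zeta/r\quad\text{and}\quad|\vo(w)|+|\dr(w)|\leq C(1+|\delta|/r)\qquad\text{on }\{R\leq4r\}.
\end{equation}
At all times $|\dr(w)|\leq C(1+\delta^2/r^2)1_{\{R\leq8r\}}$. So Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:w2}
|w|\leq C,\qquad\E\int|\dr(w)|\,dt\leq CG .
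\end{equation}
For $U\geq0$, identity~\eqref{eq:T} implies
\begin{equation}\label{eq:extract}
\E\int U\,dL\leq2\|\xi^+U\|_\infty+C\,\E\int1_{\{\xi>0\}}\bigl(U+|\vo(U)|+\xi|\dr(U)|\bigr)dt .
\end{equation}

\smallskip\noindent\emph{Step 1: local times at nearby levels.}
Let $0\leq y\leq r^4$. Subtract the identities~\eqref{eq:T} for $U=\chi$ at the levels $0$ and $y$. By~\eqref{eq:LG}, the expected time with $0<\xi\leq y$ is at most $Cy$. Hence $|\ell(y)-\ell(0)|\leq Cy/r^2\leq Cr^2$. The occupation times formula now gives
\begin{equation}\label{eq:layer}
\E\int1_{\{0<\xi\leq r^4\}}\frac{\chi\,dt}{\xi+e^{-3\kappa}}\leq C\int_0^{r^4}\frac{\ell(y)\,dy}{y+e^{-3\kappa}}\leq C\kappa\,(\ell(0)+r^2).
\end{equation}

\smallskip\noindent\emph{Step 2: the effect of curvature.}
Let $\lambda\in(0,1)$, to be fixed in Step~3. The constants below do not depend on $\lambda$, although $r_*$ does. Consider the set of times
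\[
\mathcal C:=\{r/2\leq R\leq4r,\ \ 0<\xi\leq r^4,\ \ \lambda|w|\leq\xi\}.
\]
On $\mathcal C$ we have $|\zeta|\leq r\xi/\lambda$. For $r\leq\lambda$, it follows from~\eqref{eq:delta} that $|\delta|\leq Cr\,\omega(2r^4)/\lambda$. Thus $|\zeta|+|\delta|=o(r)$ as $r\to0$, and in particular $|\vo(w)|\leq C$.

Write $\nu_X:=\nu(X,\omega(\xi))$ and $\nu_Y:=\nu(Y,\omega(\eta))$. Using~\eqref{eq:twist} with $a=\omega(\xi)$, we get $|\nu_X\wedge\nu_Y|\geq c|Z|-o(r)$ on $\mathcal C$. Moreover,
\[
r^2|\vo(\xi)\wedge\vo(w)|^2=|\vo(\xi)\wedge\vo(\eta)|^2=(1-\eps^2)|\nu_X\wedge\nu_Y|^2+\eps^2|\nu_X|^2|\nu_Y|^2 .
\]
Since $R\geq r/2$, this is at least $cr^2$ for small $r$. So on $\mathcal C$ the diffusion matrix of $(\xi,w)$ has trace at most $C$ and determinant at least $c$. Its eigenvalues are therefore bounded below.

For $0<\iota\leq1$, the function $(\xi^2+w^2+\iota)^{1/2}$ of $(\xi,w)$ is convex and $1$-Lipschitz, and its Laplacian is at least $(N^2+\iota)^{-1/2}$. Apply It\^o's formula, discard the non-negative second-order term outside $\mathcal C$, use~\eqref{eq:w2} and let $\iota\downarrow0$. We obtain
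\begin{equation}\label{eq:cone}
\E\int1_{\mathcal C}\,\frac{dt}N\leq CG .
\end{equation}

\smallskip\noindent\emph{Step 3: local time with $|w|\leq e^{-2\kappa}$.}
Let $\phi:=1_{\{N<1\}}\bigl(1-\psi(\kappa^{-1}\log N)\bigr)$, with value $1$ at $N=0$. This is a smooth function of $(\xi,w)$. It equals $1$ for $N\leq e^{-2\kappa}$ and $0$ for $N\geq e^{-\kappa}$. Its derivatives of order $i=1,2$ are bounded by $C/(\kappa N^i)$. So on $\{R\leq4r\}$, by~\eqref{eq:w1},
\[
|\vo(\phi)|\leq\frac C{\kappa N}\Bigl(1+\frac{|\delta|}r\Bigr),\qquad|\dr(\phi)|\leq\frac C{\kappa N^2}\Bigl(1+\frac{\delta^2}{r^2}\Bigr).
\]
Use~\eqref{eq:extract} with $U=\chi\phi$. The first term on the right is at most $2r^4$. The term $U$, and the terms in which $\chi$ is differentiated, are bounded by $Cr^{-2}1_{\{0<\xi\leq r^4\}}$. By~\eqref{eq:LG} they contribute at most $Cr^2$. Setting $\mathcal N:=\{\xi>0,\ e^{-2\kappa}\leq N\leq e^{-\kappa}\}$, we get
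\begin{equation}\label{eq:small}
\E\int\chi\phi\,dL\leq Cr^2+\frac C\kappa\,\E\int1_{\mathcal N}\,\chi\Bigl(\frac1N+\frac{|\delta|}{rN}+\frac{\xi\delta^2}{r^2N^2}\Bigr)dt .
\end{equation}

On $\mathcal N\cap\{\chi>0\}$ we have $\xi\leq r^4$, $\bar\xi\leq2r^4$, $rN\geq|\zeta|$ and
\[
3\bar\xi\geq\xi+|\zeta|\geq rN\geq e^{-3\kappa}.
\]
By~\eqref{eq:delta}, therefore,
\[
\frac{|\delta|}{rN}+\frac{\xi\delta^2}{r^2N^2}\leq\frac{C\omega(\bar\xi)}{\bar\xi}\leq\frac{C\omega(2r^4)}{\xi+e^{-3\kappa}} .
\]
On the part of this set outside $\mathcal C$, we have $\xi\leq\lambda N$ and $e^{-3\kappa}\leq r^4N\leq\lambda N$. There $1/N\leq2\lambda/(\xi+e^{-3\kappa})$. Inserting~\eqref{eq:layer} and~\eqref{eq:cone} into~\eqref{eq:small} gives
\[
\E\int\chi\phi\,dL\leq Cr^2+CG/\kappa+C\bigl(\lambda+\omega(2r^4)\bigr)\bigl(\ell(0)+r^2\bigr).
\]
Fix $\lambda$, and then $r_*$, so that $C(\lambda+\omega(2r_*^4))\leq1/2$. Since $N=|w|$ on the support of $dL$, we conclude that
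\begin{equation}\label{eq:step3}
\E\int\chi\,1_{\{|w|\leq e^{-2\kappa}\}}\,dL\leq CG/\kappa+\tfrac12\ell(0).
\end{equation}

\smallskip\noindent\emph{Step 4: local time with $|w|>e^{-2\kappa}$.}
Put $z:=re^{-2\kappa}/2$ and
\[
U:=\chi\,\psi(2\xi/\zeta)\,\bigl(1-\psi(\zeta/z)\bigr)1_{\{\zeta>0\}} .
\]
Then $U=\chi$ when $\xi=0$ and $w>e^{-2\kappa}$. The process $U$ and its coefficients vanish unless $R\leq4r$, $\zeta\geq z$ and $|\xi|\leq\zeta$. On that set $\zeta\leq Cr$, so that $|\vo(U)|\leq C/\zeta$ and $|\dr(U)|\leq C/\zeta^2$.

If also $\xi>0$, then $\eta\leq0<\xi$ and $\bar\xi\geq z/2\geq e^{-3\kappa}$. Hence $\delta\geq c\,\omega(e^{-3\kappa})\geq cr^{1/4}$. By~\eqref{eq:affine}, $|\vo(w)|\geq cr^{-3/4}$ for small $r$. The integrand in~\eqref{eq:extract} is thus at most
\[
\frac C\zeta=\frac C{rw}\leq Cr^{1/2}\,\frac{|\vo(w)|^2}w,
\]
and it vanishes unless $e^{-2\kappa}/2\leq w\leq C$. By~\eqref{eq:occ}, \eqref{eq:w2} and~\eqref{eq:kappa},
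\[
\E\int\chi\,1_{\{w>e^{-2\kappa}\}}\,dL\leq Cr+Cr^{1/2}\kappa\,G\leq CG/\kappa .
\]
The same argument with $(\xi,\zeta)$ replaced by $(-\xi,-\zeta)$ covers $w<-e^{-2\kappa}$, because $\xi$ and $-\xi$ have the same local time at $0$. Adding~\eqref{eq:step3}, we get $\ell(0)\leq CG/\kappa+\frac12\ell(0)$. This proves the lemma.
\end{proof}

Suppose now that $I_d<\infty$. For $r=2^{-j}$ take
\[
\kappa_j:=\min\{K(2^{-j/4})/3,\ 2^{j/4}\}.
\]
By~\eqref{eq:series}, $\sum_jG_d(2^{-j})/\kappa_j<\infty$. In particular the decreasing sequence $1/\kappa_j$ is summable, so $\kappa_j/j\to\infty$. Hence~\eqref{eq:kappa} holds for all large $j$. Summing the bounds of Lemma~\ref{lem:fast}, and recalling that $R>0$, we find
\begin{equation}\label{eq:uniform}
\E\int1_{\{R\leq\rho\}}\,dL\leq\beta(\rho),\qquad\text{where }\beta(\rho)\to0\text{ as }\rho\downarrow0 .
\end{equation}
The function $\beta$ depends neither on $\eps\in(0,\vt]$ nor on the pair.

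Assume that $X=\Psi(W)$ is a strong solution from some $x\in D$, where $\Psi$ is a Borel map on path space. Then $Y^\eps:=\Psi(W^\eps)$ solves~\eqref{eq:SDE} driven by $W^\eps$. Each $W^\eps$ has the Wiener law and $W^\eps\to W$. By Lusin's theorem, $Y^\eps\to X$ locally uniformly in probability as $\eps\downarrow0$.

Let $S$ be the first time at which $X\in\Gamma$ and $|X-x_0|\leq\vt/4$. A non-degenerate diffusion follows any given continuous path, to within any given distance, with positive probability~\cite[Section~I.8]{Bass}. Taking a path in $D$ that crosses $\Gamma$ at $x_0$, we see that $\P(S\leq n)>0$ for some $n$. Put
\[
S':=(S+\vt^2)\wedge\inf\{t\geq S:|X_t-x_0|=\vt/2\}.
\]
On the event $\{S\leq n,\ Y^\eps_S\in B\}$, the processes $X$ and $Y^\eps$ form a pair from time $S$ until the earlier of $S'$ and the next exit of $Y^\eps$ from $B$. Fix $\rho>0$. On $\{S\leq n\}$, outside an event whose probability tends to zero with $\eps$, we have $Y^\eps\in B$ and $R\leq\rho$ throughout $[S,S']$. The local time $L$ of $h(X)$ does not depend on $\eps$. Letting $\eps\downarrow0$ in~\eqref{eq:uniform} therefore gives
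\[
\E\bigl[(L_{S'}-L_S)1_{\{S\leq n\}}\bigr]\leq\beta(\rho).
\]
As $\rho$ is arbitrary, $L_{S'}=L_S$ almost surely on $\{S\leq n\}$.

By Girsanov's theorem, there is an equivalent measure under which $\xi=h(X)$ has no drift on $[S,S']$ on this event. By Tanaka's formula, $|\xi|$ is then a non-negative martingale on that interval, started from $0$. So it vanishes there. This is impossible, because $S'>S$ and $|\vo(\xi)|\geq c$. Hence no strong solution exists.\hfill$\square$

\end{document}
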